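# Selecting the estimating agents of any rigid formation in the plane and in space

Claude

*Autonomous unpublished manuscript*

**Abstract—** Local estimators remove the distortion and the collective motion that inconsistent distance measurements cause in a rigid formation, provided that a matrix determined by the choice of the estimating agents is Hurwitz. Suitable choices have been known only for special classes of formations. We prove that the condition can always be met if the edges carry positive scalar weights. Every infinitesimally rigid formation in $\mathbb R^2$ or $\mathbb R^3$, generic or not, has a stabilizing choice of estimating agents and weights, computable in polynomial time from rational coordinates. For single-integrator agents starting near the desired shape, the weighted gradient law then converges exponentially with only one agent acting on each distance. At a small enough overall gain, the estimators remove biased sinusoidal inconsistencies with known frequencies and any prescribed amplitude bound. We also prove that the weights are indispensable. With equal weights, an open set of planar formations of 15 agents has no stabilizing choice, and deciding whether one exists is NP-complete in both dimensions. Some formations need weights whose ratio is exponential in the number of agents.

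**Index Terms—** Formation control, distributed calibration, directed formations, graph rigidity, computational complexity.

## I. Introduction

A team of robots can hold a geometric shape by regulating enough of its inter-agent distances. The standard controller lets both agents of each neighboring pair descend the gradient of their squared distance error. It needs no communication and no common frame, and it is locally exponentially stable at every infinitesimally rigid shape [2].

This guarantee depends on the two agents agreeing about their distance. An arbitrarily small disagreement typically leaves the formation distorted and in permanent motion [3]. Mou, Morse and Anderson [4] removed the motion for triangles and for minimally rigid formations with one mismatch. Garcia de Marina, Cao and Jayawardhana [1] allowed an inconsistency on every edge. They appoint one endpoint of each edge as its *estimating agent*, and they require a matrix $Z$ that depends on these appointments to be Hurwitz. They verify this for formations grown from a triangle or a tetrahedron by inserting one agent at a time. The recent theory in [5] covers other kinds of measurements, but for distances its selection rule is again the insertion construction. That construction cannot produce a triangular prism graph in the plane, or an octahedron or an icosahedron in space.

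The same obstacle appears in directed formation control. As explained in [5], $Z$ governs the gradient law in which only the non-estimating agent acts on each edge. Yu, Anderson, Dasgupta and Fidan [6] and Summers, Yu, Dasgupta and Anderson [7] stabilized generic minimally persistent planar formations by replacing the gradient with a law that has matrix gains. For the directed gradient law itself, stability depends on the shape as well as on the orientation of the graph [8]. The closest work is that of Theran, Zelazo, Dewar and Schulze [9]. They characterize the stable acyclic orientations, and they show that every generically rigid graph has an orientation whose linearization is generically *invertible*. They also give a semidefinite program whose feasibility is sufficient for stabilizing edge gains. These results do not say whether an arbitrary rigid formation has a *stable* orientation.

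In this paper we answer that question in $\mathbb R^2$ and $\mathbb R^3$, with and without weights.

1. With positive edge weights, every infinitesimally rigid formation has a stabilizing choice of estimating agents. The choice and the weights are computed offline from the desired shape, in polynomial time for rational coordinates (Theorem V.1).
2. With equal weights, as in [1], a stabilizing choice can fail to exist on an open set of shapes (Proposition VI.2). Deciding whether one exists is NP-complete (Theorem VI.4).
3. For some formations with small integer coordinates, all stabilizing weights are exponentially far apart (Proposition VI.3).

The proof of the first result works on the inverse of a pinned rigidity matrix. It therefore needs no combinatorial description of rigidity, which is not available in $\mathbb R^3$. Its last step, from positive leading minors to stabilizing weights, is the classical argument of Fisher and Fuller [10] and Ballantine [11]; an argument of this type is also used in [6]. The new step is to find an orientation that makes all those minors positive. Reductions from the partition problem have been used for other control design problems, for instance in [12].

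Section II fixes the notation for rigid formations, and Section III describes the controller. Section IV shows that the Hurwitz condition gives convergence. Section V constructs the estimating agents and the weights, and Section VI proves the negative results.

## II. Rigid formations

Let $m\in\{2,3\}$, and let $\mathbb G=(\mathcal V,\mathcal E)$ be a simple graph on $n\ge m$ agents with positions $x=\operatorname{col}(x_1,\dots,x_n)\in\mathbb R^{mn}$. The *rigidity matrix* $R(x)$ has one row for each edge and one block of $m$ columns for each agent. The row of the edge $k=\{i,j\}$ has $(x_i-x_j)^T$ in block $i$, has $(x_j-x_i)^T$ in block $j$, and is zero elsewhere. Put

$$N=mn-\tfrac12m(m+1).$$

**Definition II.1** ([13]). The framework $(\mathbb G,x)$ is *infinitesimally rigid* if $\operatorname{rank}R(x)=N$. It is *infinitesimally minimally rigid* if, in addition, $|\mathcal E|=N$.

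For an infinitesimally rigid framework, $\ker R(x)$ consists exactly of the velocities of rigid motions. In $\mathbb R^3$ its agents are not all collinear.

Given a desired configuration $x^*$, the error of the edge $k=\{i,j\}$ is

$$e_k=\|x_i-x_j\|^2-\|x_i^*-x_j^*\|^2 ,$$

so that $\dot e=2R(x)\dot x$. For vectors in an oriented Euclidean plane we write $[u,v]=\det[u\ v]$. A *leading minor* always means a leading principal minor.

## III. Estimator-based gradient control

### A. Estimating agents and weights

A *choice* of estimating agents designates one endpoint of every edge. We say that the other endpoint *owns* the edge. The owner of edge $k$ measures $e_k$, and the estimating agent measures $e_k+\mu_k$. Thus the owner's sensor is the reference for that edge. Let $S(x)$ be obtained from $R(x)$ by keeping only the owner's block in each row. This matrix is called $S_2$ in [1].

We give edge $k$ a weight $g_k>0$, used by both of its agents, and put $D=\operatorname{diag}(g_k)$.

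**Definition III.1.** Let $(\mathbb G,x^*)$ be infinitesimally rigid. A choice of estimating agents is *stabilizing with weights $D$* if the restriction of

$$Z=-R(x^*)S(x^*)^TD \tag{1}$$

to its invariant subspace $\operatorname{im}R(x^*)$ is Hurwitz.

For a minimally rigid formation this subspace is the whole space. With $D=I$, the definition is then exactly the hypothesis of [1, Theorem V.1].

### B. The closed-loop system

As in [1], each inconsistency is a constant plus finitely many sinusoids of known frequencies. We write it as

$$\mu_k=b^Tw_k,\qquad \dot w_k=\Lambda w_k,$$

where $\Lambda$ is skew-symmetric and singular, $(b^T,\Lambda)$ is observable, and $w_k(0)$ is unknown. The agents are single integrators. With weights and an overall gain $\gamma>0$, the controller of [1] gives

$$\dot x=-\gamma S(x)^TDe-\gamma\big(R(x)-S(x)\big)^TD(e+\mu-\hat\mu), \tag{2}$$

$$\dot\xi_k=\Lambda\xi_k+\kappa b\,(e_k+\mu_k-\hat\mu_k),\qquad \hat\mu_k=b^T\xi_k. \tag{3}$$

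When $\hat\mu=\mu$, equation (2) is the gradient flow of $\frac\gamma4\sum_k g_ke_k^2$. If only the owners act, we obtain the *directed gradient law*

$$\dot x=-\gamma S(x)^TDe, \tag{4}$$

in which $\mu$ does not appear.

## IV. Stability analysis

Related statements are proved in [1] and [5] for fast estimators, and in [9] for the law (4). We include a short proof of the version that we need, in which the initial estimation error may be large.

**Theorem IV.1.** Let $(\mathbb G,x^*)$ be infinitesimally rigid, and let the choice of estimating agents be stabilizing with weights $D$. The set of configurations congruent to $x^*$ has a neighborhood $\mathcal U$ with the following properties.

1. For every $\gamma>0$, each solution of (4) starting in $\mathcal U$ converges exponentially to a configuration congruent to $x^*$.
2. For every $\kappa>0$ and $\bar\mu>0$ there is $\gamma^*>0$ such that the same holds for (2)–(3) whenever $0<\gamma<\gamma^*$, $x(0)\in\mathcal U$ and $\|\xi(0)-w(0)\|\le\bar\mu$. Moreover, $\dot x$ and $\hat\mu-\mu$ converge exponentially to zero.

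*Proof.* Pick $N$ edges whose rows in $R(x^*)$ are independent, and let $y\in\mathbb R^N$ collect their errors. The inverse function theorem on $x^*+(\ker R(x^*))^\perp$ gives a smooth family $\bar x(y)$, $\|y\|<2\delta$, of configurations with these errors, with $\bar x(0)=x^*$. By infinitesimal rigidity, for small $\delta$ the configurations congruent to some $\bar x(y)$ form an open set $\mathcal A$; compare [3, Proposition 1]. The part of $\mathcal A$ where $\|y\|\le\delta$ is closed, and $R$ and $S$ are bounded there.

The quantities $e$ and $RS^T$ are invariant under congruence, so on $\mathcal A$ they are smooth functions of $y$. Hence (4) gives $\dot y=\gamma f(y)$ with $f(0)=0$. The Jacobian of $f$ at zero is similar to the restriction of $2Z$ to $\operatorname{im}R(x^*)$. After reducing $\delta$, there is $P\succ0$ with

$$2y^TPf(y)\le-\|y\|^2\qquad\text{for }\|y\|\le\delta.$$

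Choose $c_0>0$ such that $y^TPy\le2c_0$ implies $\|y\|<\delta$, and let $\mathcal U=\{x\in\mathcal A: y^TPy<c_0\}$. Along (4), $y$ and therefore $\dot x$ decay exponentially. This proves the first claim.

For the second claim, observability gives a vector $\xi^0$ with $\Lambda\xi^0=0$ and $b^T\xi^0=1$. Put $\eta_k=\xi_k-w_k-\xi^0e_k$. Then

$$e_k+\mu_k-\hat\mu_k=-b^T\eta_k,\qquad \dot\eta_k=(\Lambda-\kappa bb^T)\eta_k-\xi^0\dot e_k.$$

The matrix $\Lambda-\kappa bb^T$ is Hurwitz, because $\Lambda$ is skew-symmetric and $(b^T,\Lambda)$ is observable. Let $Q\succ0$ solve its Lyapunov equation with right-hand side $-I$, and define

$$V=y^TPy+\sqrt\gamma\sum_k\eta_k^TQ\eta_k .$$

While $\|y\|\le\delta$, there is a constant $c$ independent of $\gamma$ such that

$$\dot V\le-\gamma\|y\|^2+c\gamma\|y\|\|\eta\|-\sqrt\gamma\,\|\eta\|^2+c\gamma^{3/2}\|\eta\|\big(\|y\|+\|\eta\|\big).$$

For small $\gamma$, Young's inequality gives $\dot V\le-\frac\gamma2\|y\|^2-\frac{\sqrt\gamma}2\|\eta\|^2$. Since $\|\eta(0)\|$ is bounded independently of $\gamma$, we also have $V(0)<2c_0$ for small $\gamma$. The solution therefore stays in the region $\|y\|<\delta$, and $y$ and $\eta$ decay exponentially. So do $\dot x$ and $\hat\mu-\mu$, and $x$ converges to a point of $\mathcal A$ with $y=0$. ∎

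## V. Selecting the estimating agents

Our main result is that the hypothesis of Theorem IV.1 can always be met.

**Theorem V.1.** Let $(\mathbb G,x^*)$ be any infinitesimally rigid framework in $\mathbb R^2$ or $\mathbb R^3$. There are a choice of estimating agents and positive weights $D$ such that the restriction of $Z$ to $\operatorname{im}R(x^*)$ has $N$ distinct negative real eigenvalues. If $x^*$ is rational, the choice and rational weights can be computed in polynomial time.

We will choose the owners and order the edges so that the first $N$ leading minors of $RS^T$ are positive. The agents are removed one at a time. Each removed agent takes $m$ edges, which will receive smaller weights than all the edges that remain.

### A. A lemma on pairs of plane vectors

**Lemma V.2.** Let finitely many vectors $v_k,r_k\in\mathbb R^2$ satisfy $\sum_kv_kr_k^T=I_2$. There are indices $a\ne b$ such that

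$$[v_a,v_b],\qquad [r_a,v_b],\qquad [r_a,r_b]$$

are nonzero and have the same sign.

*Proof.* The quadratic forms $q_k(u)=[u,v_k][u,r_k]$ add up to $\|u\|^2$. Quadratic forms on $\mathbb R^2$ make up a space of dimension three. By Carathéodory's theorem for cones, $\|u\|^2$ is a nonnegative combination of at most three of the $q_k$. Hence at most three of the sets $U_k=\{q_k>0\}$ cover the projective line, which we regard as a circle. Take such a cover that is minimal under inclusion.

Each nonempty $U_k$ is an open arc whose endpoints, possibly equal, are the directions of $r_k$ and $v_k$. It suffices to find $a\ne b$ with

$$r_a\in U_b\quad\text{and}\quad v_b\in U_a, \tag{5}$$

because $q_b(r_a)=[r_a,v_b][r_a,r_b]$ and $q_a(v_b)=[v_a,v_b][r_a,v_b]$.

One arc cannot cover the circle. If two arcs cover it, the endpoints of each lie in the other, and (5) holds.

Suppose that the cover has three arcs. By minimality, each arc $U_j$ contains a point $p_j$ that lies in no other. Label the arcs modulo 3 so that $p_1,p_2,p_3$ are in counterclockwise order. The closed arc from $p_j$ to $p_{j+1}$ does not meet $U_{j+2}$. It contains the final endpoint of $U_j$ and the initial endpoint of $U_{j+1}$. The former must therefore lie in $U_{j+1}$, and the latter in $U_j$.

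Traversed counterclockwise, each $U_j$ runs either from $r_j$ to $v_j$ or from $v_j$ to $r_j$. Two of the three arcs are of the same kind, and we may call them $U_j$ and $U_{j+1}$. For the first kind, (5) holds with $(a,b)=(j+1,j)$. For the second, it holds with $(a,b)=(j,j+1)$. ∎

### B. Pinned formations

Call a matrix $A$, with one block of $m$ columns for each of a set of agents, *pinned* if:

- it is square and invertible;
- each row has either one nonzero block, or two nonzero blocks that add up to zero.

A row with one nonzero block is a *leg*. Every nonempty pinned matrix has a leg, since otherwise the translations would lie in its kernel. An owner of a row is an agent at which the row is nonzero. As before, $S$ keeps only the owners' blocks.

Fix an agent $i$. Let $r_k^T$ be block $i$ of row $k$ of $A$, and let $v_k$ be block $i$ of column $k$ of $A^{-1}$. The identities $A^{-1}A=I$ and $AA^{-1}=I$ give

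$$\sum_kv_kr_k^T=I_m,\qquad r_a^Tv_k=\delta_{ak}\quad\text{for every leg }a\text{ at }i. \tag{6}$$

Call a list of rows $F=(k_1,\dots,k_m)$ *good for $i$* if the determinants

$$d_j=\det[\,r_{k_1}\cdots r_{k_j}\ v_{k_{j+1}}\cdots v_{k_m}],\qquad j=0,\dots,m,$$

are nonzero and have the same sign.

**Lemma V.3.** Let $m\in\{2,3\}$. Every agent that has a leg has a good list.

*Proof.* Let $a$ be a leg at $i$, and let $\Pi$ be the orthogonal projection onto $H=r_a^\perp$. By (6), we have $r_a^Tv_a=1$ and $v_k\in H$ for $k\ne a$. Multiplying the first identity in (6) on the right by $\Pi$ gives

$$\sum_{k\ne a}v_k(\Pi r_k)^T=\Pi. \tag{7}$$

If $m=2$, the trace of (7) shows that $v_b^T\Pi r_b>0$ for some $b\ne a$. Since $H$ is a line, $v_b$ and $\Pi r_b$ point the same way. Thus $[v_a,v_b]$, $[r_a,v_b]$ and $[r_a,r_b]$ have the same nonzero sign, and $(a,b)$ is good.

If $m=3$, orient the plane $H$ by its normal $r_a$ and apply Lemma V.2 to (7). We obtain $b,c\ne a$ such that $[v_b,v_c]$, $[\Pi r_b,v_c]$ and $[\Pi r_b,\Pi r_c]$ have the same nonzero sign. For the list $(a,b,c)$,

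$$d_0=\frac{[v_b,v_c]}{\|r_a\|},\quad d_1=\|r_a\|[v_b,v_c],\quad d_2=\|r_a\|[\Pi r_b,v_c],\quad d_3=\|r_a\|[\Pi r_b,\Pi r_c].$$

This list is good. ∎

**Proposition V.4.** Let $m\in\{2,3\}$ and let $A$ be pinned. One can choose the owners and order the rows so that all leading minors of $AS^T$ are positive. If $F$ is a good list for an agent $i$, one can also require that $i$ owns the rows of $F$ and that they come last, in their given order.

*Proof.* We use induction on the number of agents, the empty matrix being trivial. Some agent has a good list by Lemma V.3, so it suffices to prove the second statement.

Put $Y=[r_{k_1}\cdots r_{k_m}]$ and $W=[v_{k_1}\cdots v_{k_m}]$. Both are invertible, since $d_m$ and $d_0$ are nonzero. In particular, the rows of $F$ are distinct and nonzero at $i$. Place these rows and the columns of $i$ last:

$$A=\begin{bmatrix}A'&C\\ B&Y^T\end{bmatrix}.$$

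The lower right block of $A^{-1}$ is $W$. Jacobi's identity gives $\det A'=\det A\,\det W\ne0$, and block inversion gives

$$W^{-1}=Y^T-B(A')^{-1}C.$$

The matrix $A'$ is again pinned: a remaining row that joined $i$ to another agent has become a leg at that agent. By induction, choose its owners and its order so that $A'S'^T$ has positive leading minors. Give the rows of $F$ to agent $i$. Then $S=\operatorname{diag}(S',Y^T)$ and

$$AS^T=\begin{bmatrix}A'S'^T&CY\\ BS'^T&Y^TY\end{bmatrix}.$$

The Schur complement of the upper left block is

$$Y^TY-B(A')^{-1}CY=W^{-1}Y.$$

The $j$th leading minor of $W^{-1}Y$ equals

$$\det\big(W^{-1}[\,r_{k_1}\cdots r_{k_j}\ v_{k_{j+1}}\cdots v_{k_m}]\big)=d_j/d_0>0.$$

Hence the last $m$ leading minors of $AS^T$ are $\det(A'S'^T)\,d_j/d_0$, $j=1,\dots,m$, and they are positive. ∎

### C. Formations without pins

**Proposition V.5.** For every infinitesimally rigid framework in $\mathbb R^2$ or $\mathbb R^3$, one can choose the owners and order the edges so that the first $N$ leading minors of $RS^T$ are positive.

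*Proof.* Select $N$ edges with independent rows. The other edges receive arbitrary owners and come last, so they do not affect the first $N$ leading minors. We may therefore assume that $|\mathcal E|=N$.

Pick any edge and label its endpoints 1 and 2. Its length is nonzero because its row is nonzero. Delete this row and the columns of agents 1 and 2 from $R$, and call the result $A_0$. A vector in $\ker A_0$, extended by zero, is the velocity of a rigid motion that fixes $x_1^*$ and $x_2^*$.

We claim that the rows of $A_0$ can be given owners among the agents $3,\dots,n$, and ordered, so that $A_0S_0^T$ has positive leading minors.

If $m=2$, then $A_0$ is square and has zero kernel. It is pinned, and Proposition V.4 proves the claim.

If $m=3$, then $A_0$ has size $(3n-7)\times(3n-6)$. Its kernel is spanned by the rotation $\tau$ with blocks

$$\tau_j=(x_2^*-x_1^*)\times(x_j^*-x_1^*).$$

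Some agent $i$ has a leg $a$ and satisfies $\tau_i\ne0$. Otherwise all legs would be parallel to $x_2^*-x_1^*$, and the translations orthogonal to this vector would give a two-dimensional subspace of $\ker A_0$.

Append to $A_0$ an auxiliary row, labeled $0$, whose only nonzero block is $r_0^T=\tau_i^T$ at agent $i$. The resulting matrix $A$ is pinned. Since $A_0\tau=0$, we have $r_a\perp r_0$, and column $0$ of $A^{-1}$ is $\tau/\|\tau_i\|^2$. Thus $v_0$ is a positive multiple of $r_0$.

Let $u$ be the unit vector for which $(r_a,u,r_0)$ is a positively oriented orthogonal basis. By (6), $\sum_k(u^Tv_k)(u^Tr_k)=1$, so some row $b$ satisfies $(u^Tv_b)(u^Tr_b)>0$. Necessarily $b\notin\{a,0\}$. Both $a$ and $0$ are legs at $i$, so (6) shows that $v_b$ is parallel to $u$.

Consider the list $(a,b,0)$. Since $r_a^Tv_a=1$, its determinants $d_0$ and $d_1$ have the sign of $u^Tv_b$. Its determinants $d_2$ and $d_3$ have the sign of $u^Tr_b$. The list is therefore good. Apply Proposition V.4 with this list. The auxiliary row comes last, and deleting the last row and column of $AS^T$ leaves $A_0S_0^T$. This proves the claim.

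Finally, let agent 2 own the edge $\{1,2\}$, and place this edge after the rows of $A_0$. Agents 1 and 2 own no other edge, so

$$RS^T=\begin{bmatrix}A_0S_0^T&*\\0&\|x_1^*-x_2^*\|^2\end{bmatrix}.$$

All its leading minors are positive. ∎

### D. Choosing the weights

The following standard observation turns "sufficiently small" into "polynomially many bits". We use it again in Section VI.

**Lemma V.6.** There is a polynomial $\theta$ with the following property. Let $J(t)$ be a square matrix of order at most $l$. Suppose that its entries are polynomials in $t$ of degree at most $l$, with rational coefficients of at most $l$ bits. Then each of the statements "$J(t)$ is Hurwitz" and "$J(t)$ is invertible" holds either for all or for no $t\in(0,2^{-\theta(l)}]$. The same is true on $[2^{\theta(l)},\infty)$.

*Proof.* The statements are decided by the signs of $\det J(t)$ and of the Routh–Hurwitz determinants. After clearing denominators, these are polynomials in $t$ whose integer coefficients have polynomially many bits. By Cauchy's bound, a nonzero integer polynomial with coefficients bounded by $C$ has no root in $(0,1/(1+C))$ or in $(1+C,\infty)$. ∎

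*Proof of Theorem V.1.* Take the owners and the order from Proposition V.5. Let $\Delta_1,\dots,\Delta_N>0$ be the first leading minors of $M=RS^T$, and put $\Delta_0=1$. Give the $k$th edge the weight $g_k=\varepsilon^{2k}$. Since $\operatorname{rank}M\le N$,

$$\det(\lambda I-MD)=\lambda^{|\mathcal E|-N}\sum_{j=0}^N(-1)^jc_j\lambda^{N-j},$$

where $c_j$ is the sum of the principal minors of $MD$ of order $j$. The leading minor carries the smallest power of $\varepsilon$, so

$$c_j=\varepsilon^{j(j+1)}\big(\Delta_j+O(\varepsilon)\big).$$

Evaluate the sum at $\lambda=\varepsilon^{2k+1}$, for $k=0,\dots,N$. The exponent of $\varepsilon$ in term $j$ is $(j-k)^2$ plus a number independent of $j$. For small $\varepsilon$, term $k$ dominates and the sum has sign $(-1)^k$.

Hence $MD$ has $N$ distinct positive eigenvalues. Their eigenvectors lie in $\operatorname{im}R$, which has dimension $N$. Since $Z=-MD$, this proves the first statement.

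Now let $x^*$ be rational. Each of the at most $n$ steps in Proposition V.4 inverts a submatrix of one fixed rational matrix and tests $O(N^3)$ lists. Lemma V.6, applied to the invertibility of the matrices $\varepsilon^{2k+1}I-MD$, shows that the sign pattern above already holds for a computable $\varepsilon$ with polynomially many bits. The whole construction takes polynomial time. ∎

**Remark V.7.** Suppose that a minimally rigid graph has minimum degree greater than $m$, as the prism, the octahedron and the icosahedron do. In an acyclic choice some agent owns all of its edges, so $S$ has dependent rows and $Z$ is singular. For these formations every stabilizing choice has directed cycles.

## VI. Why the weights are needed

### A. Building formations from anchored parts

A *part* consists of $q$ free agents, some anchors, and $mq$ edges, each with at least one free endpoint. We require that the columns of its rigidity matrix belonging to the free agents form an invertible matrix $A$. Its legs are the edges to anchors.

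A choice on a part is *balanced* if every free agent owns exactly $m$ edges, so that the anchors own none. The matrix $-AS^TD$ is then similar to $J=-S^TDA$, the matrix of the linear system

$$\dot\delta_i=-\sum_{k=\{i,j\}\text{ owned by }i}g_kz_kz_k^T(\delta_i-\delta_j). \tag{8}$$

Here $z_k=x_i^*-x_j^*$, and $\delta_j=0$ at the anchors.

A *base* is built from $m$ mutually adjacent, affinely independent agents by inserting agents one at a time, each with $m$ linearly independent edges to earlier agents. If each edge is owned by its later endpoint, then $RS^T$ is block triangular with positive definite diagonal blocks. This is the insertion construction of [1]. Any finite set of anchors lies in a base: join each of them to $m$ new, mutually adjacent agents that span a hyperplane avoiding all other agents.

**Lemma VI.1.** Take $\frac12m(m+1)+1$ parts with disjoint sets of free agents, and a base that contains all their anchors and none of their free agents. The union is infinitesimally minimally rigid, and the following hold.

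1. If a choice on the union is stabilizing with weights $D$, then on at least one part it is balanced and has $J$ Hurwitz.
2. If every part has a balanced choice with $J$ Hurwitz for unit weights, then the union has a stabilizing choice with unit weights.

*Proof.* The rigidity matrix of the union is block triangular. Its diagonal blocks are the matrices $A$ of the parts and the rigidity matrix of the base. It therefore has $N$ rows, and they are independent.

If $Z$ is invertible, then $S$ has independent rows, so no agent owns more than $m$ edges. As $|\mathcal E|=N$, at most $\frac12m(m+1)$ agents own fewer. Thus in some part all free agents own $m$ edges, and these are all the edges of that part. No other edge meets those agents. Consequently $Z$ is block triangular, with the matrix $-AS^TD$ of that part as a diagonal block. This proves the first claim.

For the second, combine the given choices with the insertion choice on the base. Then $Z$ is block triangular with Hurwitz diagonal blocks. ∎

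It suffices to construct planar parts. To *lift* one to $\mathbb R^3$, place it in a coordinate plane and give each free agent an additional unit leg normal to that plane. The balanced choices remain the same. The new $J$ is the direct sum of the old one and a negative diagonal matrix.

We use one transfer function repeatedly. Suppose that the planar agent $i$ owns a leg with vector $\ell$ and weight $g'$, and an edge to $j$ with vector $z$ and weight $g$. Taking Laplace transforms in (8) gives $z'^T\delta_i=(\phi/\chi)\,z^T\delta_j$ for every vector $z'$, where

$$\begin{aligned}\phi(s)&=g\big(s\,z'^Tz+g'[\ell,z'][\ell,z]\big),\\ \chi(s)&=s^2+\big(g'\|\ell\|^2+g\|z\|^2\big)s+gg'[\ell,z]^2.\end{aligned} \tag{9}$$

### B. Formations that need unequal weights

A *ring* is a cycle of free agents $1,\dots,q$ with edge vectors $z_i=x_i^*-x_{i+1}^*$, indexed modulo $q$, and one leg $\ell_i$ at each agent. It has exactly two balanced choices.

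In the *forward* choice, agent $i$ owns $\{i,i+1\}$. Let $\phi_i$ and $\chi_i$ be given by (9) with $(\ell,z,z')=(\ell_i,z_i,z_{i-1})$. The agents form a single scalar feedback loop, so the matrix determinant lemma gives

$$p_+(s):=\det(sI-J)=\prod_i\chi_i(s)-\prod_i\phi_i(s). \tag{10}$$

The polynomial $p_-$ of the *backward* choice is obtained by exchanging the roles of the two ring edges at every agent.

**Proposition VI.2.** For $m=2$ and for $m=3$ there are a graph and a nonempty open set of configurations at which the framework is infinitesimally minimally rigid and no choice of estimating agents is stabilizing with $D=I$. For $m=2$ the graph has 15 vertices.

*Proof.* Take the ring with

$$x_1^*=(1,1),\quad x_2^*=(0,1),\quad x_3^*=(0,0),$$

$$\ell_1=(0,1),\quad \ell_2=(-1,3),\quad \ell_3=t(-1,3),\qquad t=10^{-2}.$$

For unit weights, (9) and (10) give

$$\frac{p_+(s)}{s+1}=(s+1)(s^2+11s+1)\big(s^2+(2+10t^2)s+16t^2\big)-3(s+4t^2).$$

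We have $p_+(0)=4t^2\ne0$, so $A$ is invertible. At $s=10^{-2}$ the right-hand side equals

$$1.01\cdot1.1101\cdot0.02171-0.0312<0.$$

For the backward choice,

$$p_-(0)=\prod_i[\ell_i,z_{i-1}]^2-\prod_i\phi_i(0)=9t^2-12t^2<0.$$

Both polynomials are monic, so each has a positive real root. The strict inequalities persist under small changes of the positions.

The anchors $x_i^*-\ell_i$ are $(1,0)$, $(1,-2)$ and $(t,-3t)$. They are not collinear, so their triangle is a base. Attach four copies of the ring to it. By Lemma VI.1, every configuration near this one has the stated property. For $m=3$, use seven lifted copies and any base containing their anchors. ∎

The weights in Theorem V.1 decrease geometrically. An exponential spread cannot be avoided in general.

**Proposition VI.3.** Let $m\in\{2,3\}$. There is $c>0$ such that, for infinitely many $n$, some infinitesimally minimally rigid formation of $n$ agents has the following properties. Its agents occupy distinct integer points with coordinates $O(n)$. Whenever a choice is stabilizing with weights $D$,

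$$\max_kg_k\ge2^{cn}\min_kg_k .$$

*Proof.* Consider the union of the squares $[5i,5i+5]\times[5j,5j+5]$ over the integers $i,j$ with $|i|+|j|\le r$, where $r\ge1$. Its boundary has $8r+4$ sides of length 5, and consecutive sides are perpendicular. Remove one vertex and join its two neighbors by a diagonal. This gives a ring of $q=8r+3$ agents, which we label so that $z_1$ is the diagonal.

Let $\ell_1=z_q/5$, let $\ell_2$ be a unit vector perpendicular to $z_2$, and let $\ell_i=(2z_i\pm z_{i-1})/5$ for $i\ge3$. All legs are shorter than $5/2$, so the agents and anchors are distinct integer points.

In the backward choice, agent 1 owns two parallel edges, so $J$ is singular. For the forward choice, (9) gives, when $s\ge0$,

$$\left|\frac{\phi_1}{\chi_1}\right|=\frac{25g_1s}{s^2+(g_1'+50g_1)s+25g_1g_1'},\qquad \left|\frac{\phi_2}{\chi_2}\right|=\frac{25g_2}{s+25g_2},$$

$$\left|\frac{\phi_i}{\chi_i}\right|=\frac{50g_ig_i'}{s^2+(5g_i'+25g_i)s+25g_ig_i'}\qquad(i\ge3).$$

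Since $\phi_1(0)=0$, we have $p_+(0)>0$, and $A$ is invertible. For $s>0$, the sign of each $\phi_i$ is independent of $s$ and of the weights. For $i\ge3$ it is set by the sign in $\ell_i$. Choose these signs so that $\prod_i\phi_i(s)>0$.

Scale the weights of the ring so that the smallest is 1, and let $\rho$ be the largest. At $s=1/4$, the three displayed quantities exceed $1/(7\rho)$, $7/8$ and $3/2$, respectively. A Hurwitz $J$ requires $p_+(1/4)>0$, and hence

$$\rho>\tfrac18(3/2)^{q-2}.$$

Apply Lemma VI.1 to disjoint integer translates of the ring, lifted if $m=3$, with a base obtained by adding $m$ agents. The number of agents is $\Theta(q)$, and the coordinates can be taken to be $O(q)$. ∎

### C. The complexity of selection with equal weights

**Theorem VI.4.** For $m=2$ and for $m=3$, the following problem is NP-complete. Given an infinitesimally minimally rigid framework with distinct integer positions, decide whether some choice of estimating agents makes $Z=-RS^T$ Hurwitz.

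*Proof.* The Routh–Hurwitz test checks a proposed choice in polynomial time, so the problem is in NP. We reduce from the partition problem, which is NP-complete [14]: given positive integers $a_1,\dots,a_K$ in binary, decide whether $\sum_ja_j\sigma_j=0$ for some $\sigma\in\{\pm1\}^K$.

We build a planar part with one feedback loop, whose gain is a large multiple of $\sum_ja_j\sigma_j$. Agents may coincide until Step 5.

Write $\mathbf i=(1,0)^T$, $\mathbf j=(0,1)^T$, $\mathbf d=\mathbf i+\mathbf j$ and $\chi_0=s^2+3s+1$. To say that $u$ *follows* $v$ means that they are joined by an edge intended to be owned by $u$. A *relay* follows one agent along a vector $z$ and has a leg equal to $z$ rotated by a right angle. By (8), a relay multiplies the displacement of the agent it follows by $zz^T/(s+\|z\|^2)$.

*Step 1: the construction.*

- The *source* is at the origin and has the leg $\mathbf i$.
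- For each $j$ there is a *switch*. This is a triangle with its apex at $(1,0)$ and its two feet at $(0,-1)$ and $(2,-1)$. The apex follows the source, and each foot has the leg $\mathbf j$. A relay at $\mathbf d$ follows the apex. A relay at the origin follows that relay, and is called a *port* of level 0.
- An *adder* has two inputs. Each is a port of a given level or an anchor at the origin, and the two may be equal. A relay at $\mathbf i$ follows the first input, and a relay at $\mathbf j$ follows the second. An agent at the origin follows both relays. It is followed by a relay at $\mathbf d$, which is followed by a relay at the origin. The last relay is a port of the next level.
- We arrange adders in $T$ levels, as a circuit that computes $\sum_ja_jy_j$ from inputs $y_j$ by doubling, adding, and adding zero. Binary expansion of the $a_j$ gives a circuit of polynomial size.
- Let $L$ be a positive integer. A relay at $(L+1,0)$ follows the output port. The *amplifier*, located at $\mathbf d$, follows this relay and has the leg $(L,1)$. Finally, the source follows the amplifier.

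There are twice as many edges as free agents.

*Step 2: the possible choices.* Consider a balanced choice with $S$ invertible. The source owns its leg. It cannot own an edge to an apex, because such an edge is parallel to that leg. It therefore owns the edge to the amplifier.

The three agents of a switch must now own the edge to the source, the two legs and the three sides of the triangle. They own nothing else, and the triangle is oriented cyclically. Proceeding in the order of construction, every later agent must own the two edges with which it was introduced.

Thus only $2^K$ choices remain. Put $\sigma_j=1$ if the apex of switch $j$ owns the edge to the left foot, and $\sigma_j=-1$ otherwise. Denote the matrix of (8) by $J_\sigma$.

*Step 3: the switch.* Let $u$ be the horizontal displacement of the source, and let $(X,Y)$ be the displacement of an apex with $\sigma_j=1$. By (9), the horizontal displacement of the right foot is $(s+1)(X-Y)/\chi_0$. The displacement of the left foot is then $\psi\,(X-Y)\,\mathbf i$, where

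$$\psi=\frac{4(s+1)}{(s+4)\chi_0}.$$

The equations of the apex become

$$\begin{bmatrix}s+2-\psi&1+\psi\\1-\psi&s+1+\psi\end{bmatrix}\begin{bmatrix}X\\Y\end{bmatrix}=\begin{bmatrix}u\\0\end{bmatrix}.$$

The determinant is $\chi_0+\psi$. Hence $Y=hu$, where $h=(\psi-1)/(\chi_0+\psi)$ has relative degree two. The characteristic polynomial of the triangle is

$$(s+1)\big[(s+4)\chi_0^2+4(s+1)\big].$$

This polynomial is Hurwitz. Indeed, for $\operatorname{Re}s\ge0$ we have $|\chi_0|=|(s+1)(s+2)-1|\ge|s+1|$. Thus $|(s+4)\chi_0^2|>4|s+1|$ unless $s=0$, and at $s=0$ the bracket equals 8.

Reflection in the vertical line through the apex exchanges the linear systems of the two orientations. It changes the sign of $u$ and preserves $Y$. Both orientations are therefore stable, and $Y=\sigma_jhu$.

*Step 4: the loop.* Every port moves along $\mathbf d$. If its displacement is $y\,\mathbf d$, call $y$ its signal. The port of switch $j$ has the signal $\sigma_jhu/((s+1)(s+2))$. An adder returns the sum of its input signals multiplied by $2/((s+1)^2(s+2)^2)$.

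If the output port has the signal $y$, the displacement $\delta$ of the amplifier satisfies $\mathbf d^T\delta=k_L(s)\,y$, where

$$k_L(s)=\left(\frac{L^2}{s+2L^2}-\frac{L}{s+2}\right)\frac{(L+1)^2}{s+(L+1)^2}.$$

By (9), the source satisfies $u=(s/\chi_0)\,\mathbf d^T\delta$.

Removing the rank-one coupling from the amplifier to the source makes $J_\sigma$ block triangular with Hurwitz diagonal blocks. Let $p_0$ be the characteristic polynomial of that matrix. The matrix determinant lemma gives

$$\det(sI-J_\sigma)=p_0(s)\Big(1-\Big(\sum_ja_j\sigma_j\Big)H(s)\,k_L(s)\Big), \tag{11}$$

$$H(s)=\frac{2^T\,s\,h(s)}{\chi_0(s)\,\big((s+1)(s+2)\big)^{2T+1}}.$$

Since $H(0)=0$, the matrix $J_\sigma$ is invertible. So is $A$, and the construction is a part. If $\sum_ja_j\sigma_j=0$, then (11) shows that $J_\sigma$ is Hurwitz for every $L$.

Suppose instead that $\sum_ja_j\sigma_j\ne0$. Put $\nu=4T+6$, so that $H$ has relative degree $\nu-1$, and substitute $s=L^{1/\nu}\zeta$. As $L\to\infty$ we have $k_L(s)=-(L/s)(1+o(1))$, uniformly for $\zeta$ in compact subsets of $\mathbb C\setminus\{0\}$. The second factor of (11) therefore converges uniformly on such sets to $1+\beta\zeta^{-\nu}$, for a real $\beta\ne0$.

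This limit has a zero in the open right half-plane, because $\nu\ge3$. By Rouché's theorem, $J_\sigma$ has an eigenvalue whose real part tends to $+\infty$ with $L$. Thus $J_\sigma-I$ is not Hurwitz for any sufficiently large $L$.

The entries of $J_\sigma$ are integer polynomials in $L$ of degree at most two, with coefficient sizes bounded independently of $\sigma$. Lemma V.6 supplies one integer $L$, with polynomially many bits, at which $J_\sigma$ has an eigenvalue of real part at least 1 whenever $\sum_ja_j\sigma_j\ne0$. Fix this $L$.

*Step 5: separating the agents.* Number the agents and anchors, and move number $v$ by $\varepsilon v\,\mathbf i$. The original positions are integer points, so the new ones are distinct once $1/\varepsilon$ exceeds their number. Horizontal edges stay horizontal, so Step 2 remains valid.

For small $\varepsilon>0$, the matrix $A$ remains invertible, the Hurwitz matrices $J_\sigma$ remain Hurwitz, and the others keep an eigenvalue of positive real part. By Lemma V.6, one $\varepsilon$ with polynomially many bits works for all $\sigma$. Scaling the positions to integers multiplies each $J_\sigma$ by a positive constant.

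We have constructed, in polynomial time, a part that has a balanced choice with $J$ Hurwitz exactly when the partition instance has a solution. Apply Lemma VI.1 to disjoint integer translates of this part, lifted if $m=3$. This completes the reduction. ∎

## VII. Conclusions

With positive edge weights, the Hurwitz condition of estimator-based gradient control excludes no infinitesimally rigid formation in $\mathbb R^2$ or $\mathbb R^3$. Every such formation can also be locally stabilized by a weighted gradient law in which only one agent acts on each distance. With equal weights, no selection rule covers all formations. Unless P = NP, no polynomial-time rule finds a stabilizing choice whenever there is one.

The convergence results are local in the shape, and the design uses the whole desired configuration. The weights of Theorem V.1 can give slow convergence. Proposition VI.3 shows that widely separated weights are sometimes necessary, but its examples are specially constructed. We do not know whether well-conditioned formations always admit moderate weights, or whether Theorem V.1 holds in dimension four and higher.

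## References

[1] H. Garcia de Marina, M. Cao and B. Jayawardhana, "Controlling rigid formations of mobile agents under inconsistent measurements," *IEEE Trans. Robot.*, vol. 31, no. 1, 2015. arXiv:1609.06435.

[2] L. Krick, M. E. Broucke and B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *Int. J. Control*, vol. 82, no. 3, 2009.

[3] S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun and B. D. O. Anderson, "Undirected rigid formations are problematic," *IEEE Trans. Autom. Control*, vol. 61, no. 10, 2016. arXiv:1503.00812.

[4] S. Mou, A. S. Morse and B. D. O. Anderson, "Toward robust control of minimally rigid undirected formations," in *Proc. IEEE Conf. Decision and Control*, 2014.

[5] H. García de Marina, "A geometric theory of inconsistent measurements in distributed formation control," arXiv:2612.32482, 2026.

[6] C. Yu, B. D. O. Anderson, S. Dasgupta and B. Fidan, "Control of minimally persistent formations in the plane," *SIAM J. Control Optim.*, vol. 48, no. 1, 2009.

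[7] T. H. Summers, C. Yu, S. Dasgupta and B. D. O. Anderson, "Control of minimally persistent leader-remote-follower and coleader formations in the plane," *IEEE Trans. Autom. Control*, vol. 56, no. 12, 2011.

[8] L. Theran, D. Zelazo and J. Sidman, "A geometric view of formation control with application to directed sensing," arXiv:2512.06195, 2025.

[9] L. Theran, D. Zelazo, S. Dewar and B. Schulze, "Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing," arXiv:2609.13423, 2026.

[10] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

[11] C. S. Ballantine, "Stabilization by a diagonal matrix," *Proc. Amer. Math. Soc.*, vol. 25, 1970.

[12] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, vol. 35, no. 6, 1997.

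[13] L. Asimow and B. Roth, "The rigidity of graphs, II," *J. Math. Anal. Appl.*, vol. 68, 1979.

[14] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.
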